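# FAST RATES IN STOCHASTIC PROGRAMMING — THE CASE OF AN ARBITRARY DISTRIBUTION WITH UNKNOWN LOCATION

Claude

*Autonomous unpublished manuscript*

Suppose that the distribution in a stochastic program is known up to a shift $a\in\mathbb R^s$, and that the program is solved with an estimate of $a$ based on $N$ independent observations. The classical stability bounds give a loss of optimality of order $N^{-1/2}$. The order $1/N$ is known under regularity conditions on the program or on the distribution.

We show that in a location family these conditions can be dropped. For every distribution with a finite first moment, possibly discrete or singular, we construct a single sequence of estimates with the following property. In every program with a compact decision set and a continuous integrand that is uniformly Lipschitz in the random element, the expected loss is $O(1/N)$ for Lebesgue almost every $a$. This order cannot be improved if the distribution has finite Fisher information in some direction. The sample mean does not attain it in general.

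We also treat chance constrained programs with a random right-hand side and a deterministic objective, assuming continuity and compactness but no convexity. For every distribution, a suitable plug-in solution lies within $O((\log N/N)^{3/4})$ of the true efficient frontier, in expectation and on average over the location and the probability level. The exponent $3/4$ is the best possible. The last part applies the results to sequences of programs driven by the increments of a random walk.

## 1. INTRODUCTION

Let $\eta$ be an $s$-dimensional random vector with a known distribution $F_0$, and let $F_a$ be the distribution of $\xi=a+\eta$. The parameter $a\in\mathbb R^s$ is unknown, and independent observations $\xi^1,\dots,\xi^N$ from $F_a$ are available. Following Kaňková [11], we consider two deterministic equivalents.

**I.** Find
$$v(a)=\max_{x\in X}G(x,a),\qquad G(x,a)=\mathsf E\,g(x,a+\eta).$$

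**II.** Find $\max\{g_0(x):x\in X_a(\alpha)\}$, where
$$X_a(\alpha)=\{x\in X:P_a(x)\ge\alpha\},\qquad P_a(x)=\mathsf P\{f(x)\le a+\eta\ \text{componentwise}\}.$$

The attraction of replacing $a$ by an estimate $\hat a(N)$ is that the problem keeps its type. In problem I, the price is measured by
$$R(a,b)=\max\{v(a)-G(x,a):x\text{ is optimal for }b\},\qquad r_N(a)=\mathsf E_aR(a,\hat a(N)).$$
If $g$ is $L$-Lipschitz in its second argument, the bounds of [11] give $R(a,a+h)\le2L|h|$. For a strongly concave $g$ they give Hölder continuity of the solution with exponent $1/2$. The usual estimates thus yield the rate $N^{-1/2}$ for the loss and $N^{-1/4}$ for the solution.

Later work identifies conditions for faster rates.

- Elmachtoub, Lam, Zhang and Zhao [7] obtain the order $1/N$ in regular models under smoothness and second order optimality conditions.
- Hu, Kallus and Mao [10] use a margin condition for linear objectives.
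- Yang and Yuan [16] determine the local rates for linear objectives from the geometry of the feasible set.
- The Bayesian bounds of Xu and Raginsky [15] are essentially of order $1/N$ for the logarithmic and quadratic losses, and of order $N^{-1/2}$ for general bounded losses.
- For problem II, Henrion and Römisch [9] prove stability of solutions under convexity and growth conditions.

The aim of this paper is to find what holds for an **arbitrary** $F_0$ and an **arbitrary** Lipschitz program. If $F_0$ is smooth, then $v$ is semiconvex, and Alexandrov's theorem [1] suggests the order $1/N$ almost everywhere. Compare the generic nondegeneracy results in [6]. For a general $F_0$ this argument fails. The function $v$ may then be any Lipschitz function, and the loss may be linear in $|h|$ at every $a$. Nor can one rely on estimating $F_a$ in total variation: by Compton and Valiant [5, Theorem 1.7], this is impossible uniformly over translation families, even on the line.

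We show that the roughness of $F_0$ always supplies enough information about $a$ to pay for the roughness of $v$. To this end we attach a translation invariant metric to $F_0$. In this metric every Lipschitz program is quadratically stable at almost every point (Theorem 1), and the parameter can always be estimated at the rate $N^{-1/2}$ (Theorem 3). Together these facts give the main result, Theorem 4. Theorems 2 and 5 concern problem II, and Theorem 6 shows that both exponents are sharp.

Our estimates are of minimum distance type, in the tradition of Birgé [3] and Yatracos [17]. Smoothing as a means of location estimation is used by Gupta, Lee and Price [8], and square roots of interval frequencies are used in [5].

**Remarks.**

1. We write $|\cdot|$ for the Euclidean norm and $\operatorname{mes}$ for Lebesgue measure. The letter $C$ denotes absolute constants, and $C_s$ denotes constants depending only on $s$.
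2. An estimate is *equivariant* if shifting all observations by $b$ shifts it by $b$. The distribution of its error then does not depend on $a$.
3. A probability density $w$ on $\mathbb R^s$ is a *weight with constant $W$* if $\int|w(a+h)-w(a)|\,da\le W|h|$ for all $h$. Normal densities and uniform densities on balls are weights.

## 2. AUXILIARY DEFINITIONS AND ASSERTIONS

For a function $\varphi$ put $\bar\varphi(h)=\mathsf E\varphi(\eta+h)$. For $t>0$, let $\mathcal B_t$ consist of the continuous functions $\varphi:\mathbb R^s\to[-1,1]$ whose Fourier transform is supported in the closed ball of radius $4s/t$ about the origin. This class is convex, symmetric and translation invariant. By Bernstein's inequality,
$$\varphi\in\mathcal B_t\ \Longrightarrow\ u\cdot\nabla\varphi\ \text{ and }\ \varphi(\cdot+u)-\varphi\ \text{ belong to }\ (4s|u|/t)\,\mathcal B_t. \tag{1}$$
Put
$$\gamma_t(h)=\sup_{\varphi\in\mathcal B_t}|\bar\varphi(h)-\bar\varphi(0)|.$$
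The function $\gamma_t$ is continuous, symmetric and subadditive, and it is nonincreasing in $t$.

**Definition 1.** For $\ell>0$, let $d_\ell(h)$ be the smallest $r\ge|h|$ such that
$$\gamma_t(h)\le\frac r\ell\max\{1,(r/t)^{1/2}\}\qquad\text{for all }t>0. \tag{2}$$
If $\mathsf E|\eta|<\infty$, let $\omega(h)$ be the supremum of $|\bar\varphi(h)+\bar\varphi(-h)-2\bar\varphi(0)|$ over all 1-Lipschitz functions $\varphi$.

**Lemma 1.** The function $d_\ell$ is continuous, symmetric, subadditive and nondecreasing in $\ell$. It satisfies
$$|h|\le d_\ell(h)\le\max\{|h|,\ell\|F_h-F_0\|\},$$
where $\|\cdot\|$ is the total variation norm. If $\mathsf E|\eta|<\infty$, then
$$\omega(h)\le6\,\ell^{-1}|h|^{1/2}d_\ell(h)^{3/2}. \tag{3}$$

*Proof.* The right side of (2) is superadditive in $r$, so $d_\ell$ is subadditive. By (1),
$$\gamma_t(h)\le\min\{2,4s|h|/t\}\le(8s|h|/t)^{1/2}.$$
Hence $d_\ell(h)\le\max\{|h|,(8s\ell^2|h|)^{1/3}\}$, which together with subadditivity gives continuity. The remaining assertions, apart from (3), are immediate.

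The probability density on $\mathbb R$ proportional to $y^{-4}\sin^4(y/4)$ has variance 12, and its Fourier transform is supported in $[-1,1]$. Take $s$ independent variables with this density and divide them by $4\sqrt s$. The resulting vector $Z$ satisfies $\mathsf E|Z|\le1$, and its characteristic function vanishes outside the ball of radius $4s$.

Let $\varphi$ be 1-Lipschitz and $h\ne0$. Put $t_k=2^{-k}|h|$ and $\varphi_k(z)=\mathsf E\varphi(z+t_kZ)$ for $k\ge0$. Then $\varphi_k\to\varphi$ uniformly, and
$$\varphi_0-\varphi_0(\cdot-h)\in t_0\mathcal B_{t_0},\qquad \varphi_k-\varphi_{k-1}\in t_k\mathcal B_{t_k}\quad(k\ge1).$$
With $r=d_\ell(h)\ge t_k$, it follows that
$$\omega(h)\le t_0\gamma_{t_0}(h)+2\sum_{k\ge1}t_k\gamma_{t_k}(h)\le\frac{r^{3/2}|h|^{1/2}}{\ell}\Big(1+2\sum_{k\ge1}2^{-k/2}\Big).$$
The last factor is less than 6. □

The next lemma says that few test functions suffice to measure $\gamma_t$ up to a constant factor, however small its value is. This keeps a factor $\log N$ out of the main result.

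**Lemma 2.** If $0<t\le r$, there is a finite set $\mathcal T\subset\mathcal B_t$ such that $\log\#\mathcal T\le Cs\log(2sr/t)$ and
$$\gamma_t(h)\le4\max_{\varphi\in\mathcal T}|\bar\varphi(h)-\bar\varphi(0)|\qquad\text{for all }|h|\le r.$$

*Proof.* Write $\gamma=\gamma_t$, $\beta=4s/t$ and $n(u)=\sup_{\varphi\in\mathcal B_t}|u\cdot\nabla\bar\varphi(0)|$. By (1) and translation invariance, $|(u\cdot\nabla)^2\bar\varphi|\le\beta|u|\,n(u)$ everywhere. If $\beta|u|\le1$, Taylor's formula gives $n(u)\le\gamma(u)+n(u)/2$. Thus $n(u)\le2\gamma(u)$, and
$$|\bar\varphi(u)-\bar\varphi(0)-u\cdot\nabla\bar\varphi(0)|\le\beta|u|\,\gamma(u). \tag{4}$$

Cover the ball $|h|\le r$ by at most $(1+72\beta r)^s$ compact cells of diameter at most $1/(18\beta)$. Fix a cell, and let $h_0$ minimize $\gamma$ on it. For $h=h_0+u$ in the cell we have $\gamma(h_0)\le\gamma(h)$ and $\gamma(u)\le2\gamma(h)$. By (1),
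$$|\bar\varphi(h_0+u)-\bar\varphi(h_0)-\bar\varphi(u)+\bar\varphi(0)|\le\beta|u|\,\gamma(h_0).$$
Define linear forms on $\mathbb R^{1+s}$ by
$$\Lambda_\varphi(\tau,u)=\tau(\bar\varphi(h_0)-\bar\varphi(0))+u\cdot\nabla\bar\varphi(0).$$
The preceding inequality and (4) give
$$|\bar\varphi(h)-\bar\varphi(0)-\Lambda_\varphi(1,u)|\le\gamma(h)/6\qquad(\varphi\in\mathcal B_t). \tag{5}$$

The set $\mathcal C=\{\Lambda_\varphi:\varphi\in\mathcal B_t\}$ is bounded, convex and symmetric. Comparing volumes in its span shows that it is covered by at most $5^{s+1}$ sets $\Lambda_{\varphi_i}+\frac12\mathcal C$ with $\varphi_i\in\mathcal B_t$. Consequently
$$\max_i|\Lambda_{\varphi_i}(1,u)|\ge\tfrac12\sup_\varphi|\Lambda_\varphi(1,u)|\ge\tfrac5{12}\gamma(h).$$
A second use of (5) gives $\max_i|\bar\varphi_i(h)-\bar\varphi_i(0)|\ge\gamma(h)/4$. Let $\mathcal T$ collect the functions $\varphi_i$ from all cells. □

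**Lemma 3.** Let $v:\mathbb R^s\to\mathbb R$ be 1-Lipschitz, and put $Q_a(u)=v(a+u)+v(a-u)-2v(a)$. Then
$$\int Q_a(u)\,w(a)\,da\le W|u|^2 \tag{6}$$
for every weight $w$ with constant $W$.

Suppose further that $u\neq0$, $\theta\ge0$ and $Q_a(u)\ge-\theta$ for all $a$. Then, for every ball $B$ of radius 1 and every $\lambda>0$,
$$\operatorname{mes}\{a\in B:\ Q_a(nu)>\lambda n^2\text{ for some integer }1\le n\le1/|u|\}\le\frac{C_s(\theta+|u|^2)}\lambda. \tag{7}$$

*Proof.* Put $e(a)=v(a+u)-v(a)$, so that $|e|\le|u|$. The integral in (6) equals $\int e(a)(w(a)-w(a+u))\,da$, which proves (6).

Let $q(a)=Q_a(u)+\theta$ on the ball of radius 2 concentric with $B$, and let $q=0$ elsewhere. Then $q\ge0$. Applying (6) to the uniform density on that ball gives $\int q\le C_s(\theta+|u|^2)$. For $a\in B$ and $n|u|\le1$,
$$Q_a(nu)=\sum_{|j|<n}(n-|j|)\,Q_{a+ju}(u)\le2n^2\cdot\frac1{2n-1}\sum_{|j|<n}q(a+ju).$$
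Apply the weak type Hardy–Littlewood maximal inequality on each orbit $a+\mathbb Zu$, and integrate over the orbits. This gives (7). □

Let $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. We say that $F_0$ has *finite information in the direction* of a unit vector $u$ if $H(F_0,F_{tu})\le J|t|$ for some $J>0$ and all $t$. The last lemma is a simple form of Le Cam's principle that superefficiency is confined to null sets [13].

**Lemma 4.** Let $F_0$ have finite information in the direction $u$, and let $p>0$. For all real-valued estimates $T_N$,
$$\limsup_{N\to\infty}N^{p/2}\,\mathsf E_a|T_N-u\cdot a|^p\ge c:=\tfrac14(4J)^{-p}\qquad\text{for almost every }a.$$

*Proof.* Put $t_N=1/(2J\sqrt N)$. The probabilities of any event under the parameters $a$ and $a+t_Nu$ differ by at most $\sqrt N\,H(F_0,F_{t_Nu})\le1/2$. So at one of these two parameters the error is at least $t_N/2$ with probability at least $1/4$. The risk there is at least $cN^{-p/2}$.

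If the assertion failed, there would be a set $A$ of positive measure on which the risk is below $cN^{-p/2}$ for all $N\ge N_0$. But $A$ meets $A-t_Nu$ for all large $N$, a contradiction. □

## 3. STABILITY RESULTS

For the deterministic equivalent I we assume the following.

**i)** $X$ is a nonempty compact metric space, $g$ is continuous on $X\times\mathbb R^s$, $\mathsf E|\eta|<\infty$, and
$$|g(x,z)-g(x,z')|\le L|z-z'|\qquad\text{for all }x,z,z'.$$

Integer decisions and multiple solutions are allowed. Compactness and continuity serve only to make the maxima exist and $R$ measurable.

**Theorem 1.** Let i) hold. Let $0<\ell\le1$ and $\lambda\ge1$, and let $B$ be a ball of radius 1. For all $a\in B$ outside a set of measure at most $C_s/\lambda$,
$$R(a,a+h)\le\frac{C\lambda L}{\ell}\,d_\ell(h)^2\qquad\text{simultaneously for all }h\in\mathbb R^s. \tag{8}$$
Moreover, for every $\ell>0$, every $h$ and every weight $w$ with constant $W$,
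$$\int R(a,a+h)\,w(a)\,da\le L\,(6/\ell+W)\,d_\ell(h)^2. \tag{9}$$

*Proof.* We may take $L=1$. Write $d=d_\ell$, and let $Q_a$ be the second difference of the optimal value $v$, which is 1-Lipschitz.

*Step 1: approximate convexity.* Every second difference of $G(x,\cdot)$ with step $h$ is at most $\omega(h)$ in absolute value. Choosing $x$ optimal at $a$, we get
$$-\omega(h)\le Q_a(h)\le2|h|. \tag{10}$$
Apply the lower bound at the points $a\pm(h+k)/2$ with step $(h-k)/2$, and add. This gives
$$Q_a\Big(\frac{h+k}2\Big)\le\frac12Q_a(h)+\frac12Q_a(k)+\omega\Big(\frac{h-k}2\Big). \tag{11}$$
If $x$ is optimal at $a+h$, then $G(x,a)\ge2v(a+h)-v(a+2h)-\omega(h)$. Also $Q_a(2h)=Q_{a+h}(h)+2Q_a(h)+Q_{a-h}(h)$. Therefore
$$R(a,a+h)\le Q_{a+h}(h)+\omega(h)\le Q_a(2h)+4\omega(h). \tag{12}$$
The first inequality in (12), together with (3) and (6), proves (9). To prove (8), it suffices by (12) and (3) to show that $Q_a(h)\le C\lambda d(h)^2/\ell$ for all $h$, outside an exceptional set of the stated measure.

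*Step 2: one direction at all scales.* Let $U$ be the closed unit ball about the origin, and put
$$K_m=\{y:d(2^{-m}y)\le2^{-m}\},\qquad m\in\mathbb Z.$$
By Lemma 1 these sets are closed, and
$$K_{m+1}\subset K_m\subset U,\qquad y,y'\in K_m\ \Longrightarrow\ \tfrac12(y-y')\in K_{m-1}. \tag{13}$$
For $y\in U$, let $\Phi_y(a)$ be the supremum of 0 and of the numbers $4^mQ_a(2^{-m}y)$ over all $m$ with $y\in K_m$. We claim that
$$\operatorname{mes}\{a\in B:\Phi_y(a)>\mu/\ell\}\le C_s|y|^{1/2}/\mu\qquad(\mu>0). \tag{14}$$

We may assume $y\ne0$ and $\mu\ge2|y|^{1/2}$, since otherwise (14) is trivial. By (10), the terms with $m\le0$ are at most $2|y|\le\mu/\ell$.

Let $y\in K_M$ with $M\ge1$, and put $u=2^{-M}y$. For $1\le m\le M$, the $m$-th term equals $4^MQ_a(nu)/n^2$ with $n=2^{M-m}\le1/|u|$. By (3),
$$4^M(\omega(u)+|u|^2)\le7|y|^{1/2}/\ell.$$
So (7) gives the bound (14) for these terms, uniformly in $M$. Take the largest such $M$, or let $M\to\infty$ if there is no largest one. This proves (14).

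*Step 3: a countable family of directions.* Put $\chi=2^{-10}$. For each $j\ge0$, cover $\chi^jU$ by at most $(3/\chi)^s$ compact subsets of diameter at most $2\chi^{j+1}$. The sets $K_m$ are closed and nested, so each of these cells contains a point that lies in every $K_m$ meeting the cell. Choose one such point in each cell, and let $Y_j$ be the set of chosen points.

By (14), for all $a\in B$ outside a set of measure at most
$$C_s\sum_{j\ge0}(3/\chi)^s\,32^{-j}16^j/\lambda\le C_s/\lambda,$$
we have
$$\Phi_y(a)\le16^{-j}\lambda/\ell\qquad\text{for all }j\ge0,\ y\in Y_j. \tag{15}$$
Fix such an $a$.

*Step 4: chaining.* Given $h\ne0$, choose $r=2^{-m}$ with $r/2<d(h)\le r$, and put $z_0=h/r\in K_m$. Suppose that $z_j\in K_{m-j}\cap\chi^jU$. Let $y_j\in Y_j$ be the point chosen in a cell containing $z_j$. Then $y_j\in K_{m-j}$, and by (13),
$$z_{j+1}:=\tfrac12(z_j-y_j)\in K_{m-j-1}\cap\chi^{j+1}U.$$
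Define
$$u_j=4^jrz_j,\qquad p_j=2\cdot4^jry_j,\qquad e_j=\tfrac12(p_j-u_{j+1})=4^jr(y_j-2z_{j+1}).$$
Then $u_0=h$ and $u_j=\frac12(p_j+u_{j+1})$.

Since $y_j\in K_{m-2j-1}$, (15) gives $Q_a(p_j)\le4\lambda r^2/\ell$. Since $y_j\in K_{m-2j}$ and $z_{j+1}\in K_{m-2j-1}$, we have $d(e_j)\le3\cdot4^jr$. Also $|e_j|\le2(4\chi)^jr$. So (3) gives $\omega(e_j)\le45\cdot2^{-j}r^2/\ell$. By (11),
$$Q_a(u_j)\le\tfrac12Q_a(u_{j+1})+(2\lambda+45\cdot2^{-j})\,r^2/\ell.$$
Finally, $Q_a(u_j)\le2|u_j|\to0$. Iterating the last display, we obtain
$$Q_a(h)\le(4\lambda+60)\,r^2/\ell\le C\lambda\,d(h)^2/\ell.\qquad\square$$

**Remark.** Take $\ell=1$. For every $F_0$, every program satisfying i), and almost every $a$, there is $C(a)<\infty$ such that
$$R(a,a+h)\le C(a)\,(|h|+\|F_{a+h}-F_a\|)^2\qquad\text{for all }h.$$

We turn to the deterministic equivalent II, under the following assumption.

**i')** $X$ is a metric space, $g_0:X\to\mathbb R$ and $f:X\to\mathbb R^s$ are continuous, and $\{x:f(x)\le y\}$ is compact for every $y\in\mathbb R^s$.

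This holds if $X$ is compact, and also under the growth condition on $f$ used in [11].

Put $S(y)=\mathsf P\{\eta\ge y\}$, so that $P_a(x)=S(f(x)-a)$. The function $S$ is upper semicontinuous, and therefore $X_a(\alpha)$ is compact for $\alpha\in(0,1]$. Whenever $X_b(\alpha)\ne\emptyset$, let $x(b,\alpha)$ be an optimal solution of problem II that has the largest $P_b$ among the optimal solutions. Any Borel selection may be used.

An error in the parameter changes the reliability of this solution to first order. We ask whether the solution is still a good one for the objective value it achieves. The true *efficient frontier* (cf. [12]) and the *gap* of a decision are
$$\pi(a,\tau)=\sup\{P_a(x):g_0(x)\ge\tau\},\qquad \Gamma(x,a)=\pi(a,g_0(x))-P_a(x)\in[0,1],$$
with $\sup\emptyset=0$. Thus $\Gamma(x,a)$ is the additional reliability that could be obtained, knowing $a$, at no cost in the objective.

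Put $\Gamma(a,b,\alpha)=\Gamma(x(b,\alpha),a)$. If $X_b(\alpha)=\emptyset$, no decision is proposed, and we set $\Gamma(a,b,\alpha)=0$. Finally, let
$$\kappa_1(h)=\sup_y|S(y+h)-S(y)|,\qquad\kappa_2(h)=\sup_y|S(y+h)+S(y-h)-2S(y)|.$$

**Theorem 2.** Let i') hold, and let $F_0$ be arbitrary. For every $h$ and every weight $w$ with constant $W$,
$$\int\!\!\int_0^1\Gamma(a,a+h,\alpha)\,d\alpha\,w(a)\,da\le\kappa_2(h)+W|h|\,\kappa_1(h).$$

*Proof.* Let $\mu_b$ be the image of Lebesgue measure on $\{\alpha\in(0,1]:X_b(\alpha)\neq\emptyset\}$ under the map $\alpha\mapsto g_0(x(b,\alpha))$. By compactness, the problem at level $\alpha$ is feasible with optimal value at least $\tau$ exactly when $\alpha\le\pi(b,\tau)$. Hence $\mu_b([\tau,\infty))=\pi(b,\tau)$. Define
$$\Theta(b,b')=\int[\pi(b',\tau)-\pi(b,\tau)]\,\mu_b(d\tau).$$
Then $|\Theta(b,b')|\le\kappa_1(b'-b)$. With the signed measure $\nu=\mu_{b'}-\mu_b$,
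$$\Theta(b,b')+\Theta(b',b)=-(\nu\otimes\nu)\{(\tau,\tau'):\tau'\ge\tau\}=-\frac12\Big(\nu(\mathbb R)^2+\sum_\tau\nu(\{\tau\})^2\Big)\le0. \tag{16}$$

Let $b=a+h$, $x=x(b,\alpha)$ and $\tau=g_0(x)$. The choice of $x$ among the optimal solutions gives $P_b(x)=\pi(b,\tau)$. Therefore
$$P_a(x)\ge2P_b(x)-P_{b+h}(x)-\kappa_2(h)\ge2\pi(b,\tau)-\pi(b+h,\tau)-\kappa_2(h).$$
Integrating over $\alpha$ and using (16), we obtain
$$\begin{aligned}\int_0^1\Gamma(a,b,\alpha)\,d\alpha&\le\Theta(b,a)+\Theta(b,b+h)+\kappa_2(h)\\&\le\Theta(a+h,a+2h)-\Theta(a,a+h)+\kappa_2(h).\end{aligned}$$
The integral of the last difference against $w$ equals
$$\int\Theta(a,a+h)\,(w(a-h)-w(a))\,da\le W|h|\,\kappa_1(h).\qquad\square$$

If $F_0$ has a density with integrable first and second derivatives, the bound in Theorem 2 is $O(|h|^2)$. No convexity or constraint qualification is involved.

## 4. CONVERGENCE RESULTS

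We start from equivariant preliminary estimates $\tilde a(N)$ and numbers $\delta_N>0$ satisfying
$$\mathsf E_a|\tilde a(N)-a|^2\le\delta_N^2\quad(N\ge N_0),\qquad\sup_{N\ge N_0}N\delta_N^2<\infty. \tag{17}$$
If $0<\sigma^2=\mathsf E|\eta-\mathsf E\eta|^2<\infty$, the sample mean minus $\mathsf E\eta$ satisfies (17) with $N_0=1$ and $\delta_N=\sigma/\sqrt N$.

In general we use a theorem of Port and Stone [14]. If $\mathsf E|\eta|^p<\infty$ for some $p>0$, then Pitman's equivariant estimate is well defined and unbiased for large $N$. Moreover, $N$ times its covariance matrix converges to a finite matrix, the inverse information of $F_0$. For $s=1$ this limit is zero exactly when the Fisher information is infinite. Thus **estimates satisfying (17) exist for every $F_0$ with a finite first moment.**

Put $\varepsilon_N=(s\log(2s)/N)^{1/2}$.

**Theorem 3.** Let (17) hold. For every $\ell>0$ and $N\ge N_0$ there is an equivariant estimate $\hat a$ such that
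$$\mathsf E_a\,d_\ell(\hat a-a)^2\le C\,(\delta_N^2+\ell^2\varepsilon_N^2).$$

*Proof.* Put $r_0=C_0\ell\varepsilon_N$, where the absolute constant $C_0\ge4$ is fixed below. Call the numbers $2^jr_0$, $j\ge0$, *levels*. For a level $r$ and $k\ge0$, let $\mathcal T_{r,k}$ be the set given by Lemma 2 with $t=2^{-k}r$. A point $b$ *passes* the level $r$ if $|b-\tilde a(N)|\le r/2$ and
$$\Big|\frac1N\sum_{i=1}^N\varphi(\xi^i-b)-\bar\varphi(0)\Big|\le2^{k/2}\,\frac r\ell\qquad\text{for all }k\ge0,\ \varphi\in\mathcal T_{r,k}. \tag{18}$$
Condition (18) is automatic when its right side is at least 2, so only finitely many of these conditions matter.

Let $A_r$ be the set of points that pass all levels $r'\ge r$. These sets are compact, increase with $r$, and contain $\tilde a(N)$ for large $r$. Define $\hat a$ as the lexicographically smallest point of the first nonempty $A_r$. This estimate is measurable and equivariant.

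Put $\eta^i=\xi^i-a$ and
$$Z_{r,k}=\sup\Big\{\Big|\frac1N\sum_{i=1}^N\varphi(\eta^i+h)-\bar\varphi(h)\Big|:\ \varphi\in\mathcal T_{r,k},\ |h|\le r\Big\}.$$
The functions in this supremum are bounded by 1. By (1), they have an $\epsilon$-net in the uniform norm with at most $\#\mathcal T_{r,k}\,(1+8s2^k/\epsilon)^s$ elements. Dudley's entropy bound gives
$$\mathsf EZ_{r,k}\le C\sqrt{s(\log(2s)+k)/N}\le C_1\varepsilon_N2^{k/2}$$
with an absolute constant $C_1$. Take $C_0\ge2C_1$. For $r=2^jr_0$, the bounded differences inequality yields
$$\mathsf P\{Z_{r,k}>2^{k/2}r/\ell\}\le\exp\big(-2^kNr^2/(8\ell^2)\big)\le\exp(-2^k4^j). \tag{19}$$

Let $r^*$ be the smallest level such that $r^*\ge2|\tilde a(N)-a|$ and $Z_{r,k}\le2^{k/2}r/\ell$ for all $k$ and all levels $r\ge r^*$. It is almost surely finite. By its minimality and (19),
$$\mathsf E(r^*)^2\le r_0^2+16\delta_N^2+r_0^2\sum_{j,k\ge0}4^{j+1}e^{-2^k4^j}\le C(\delta_N^2+r_0^2).$$

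The true parameter belongs to $A_{r^*}$, and hence so does $\hat a$. Therefore $h=a-\hat a$ satisfies $|h|\le r^*$, and
$$|\bar\varphi(h)-\bar\varphi(0)|\le2\cdot2^{k/2}r^*/\ell\qquad(\varphi\in\mathcal T_{r^*,k}).$$
Lemma 2 gives $\gamma_{2^{-k}r^*}(h)\le8\cdot2^{k/2}r^*/\ell$ for all $k\ge0$. Since $\gamma_t$ is nonincreasing in $t$, condition (2) holds with $r=12r^*$. Thus $d_\ell(h)\le12r^*$. □

We can now state the main result.

**Theorem 4.** Let $F_0$ be any distribution with a finite first moment, and choose preliminary estimates satisfying (17). There are equivariant estimates $\hat a(N)$, $N\ge N_0$, not depending on the program, such that every program satisfying i) has the following properties.

a) For almost every $a$,
$$r_N(a)=O(1/N).$$
If $N\delta_N^2\to0$, then $r_N(a)=o(1/N)$ for almost every $a$.

b) If $X\subset\mathbb R^n$ is convex and $g(\cdot,z)$ is strongly concave with a parameter independent of $z$, then the optimal solutions $x_a$ satisfy
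$$\mathsf E_a|x_{\hat a(N)}-x_a|^2=O(1/N)\qquad\text{for almost every }a.$$

c) For every weight $w$ with constant $W$ and every $N\ge N_0$,
$$\int r_N(a)\,w(a)\,da\le CL\,(\delta_N\varepsilon_N+W\delta_N^2).$$
In particular, if $0<\sigma^2<\infty$ and the preliminary estimate is the centred sample mean, then for all $N\ge1$,
$$\int r_N(a)\,w(a)\,da\le CL\,\frac{\sigma\sqrt{s\log(2s)}+W\sigma^2}{N}. \tag{20}$$

The null sets and the implied constants in a) and b) depend on the program. The implied constants also depend on $a$.

*Proof.* Let $\ell_N$ be the integer power of 2 such that $\ell_N\le\delta_N/\varepsilon_N<2\ell_N$. Let $\hat a(N)$ be the estimate of Theorem 3 with $\ell=\ell_N$. Its error $\Delta$ satisfies
$$\mathsf E\,d_{\ell_N}(\Delta)^2\le C\delta_N^2\le4C\ell_N^2\varepsilon_N^2. \tag{21}$$
The distribution of $\Delta$ does not depend on $a$. So c) follows by taking expectations in (9) with $h=\Delta$.

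Next apply (8) with $\ell=2^{-j}$ and $\lambda=\lambda_0(1+j)^2$ for every $j\ge0$. The exceptional sets have total measure at most $C_s/\lambda_0$ in each ball of radius 1. Letting $\lambda_0\to\infty$, we find for almost every $a$ a finite $C(a)$ such that
$$R(a,a+h)\le C(a)\,(1+j)^2\,2^j\,d_{2^{-j}}(h)^2\qquad\text{for all }h\text{ and all }j\ge0.$$
If $\ell_N=2^{-j}\le1$, then (21) gives
$$r_N(a)\le C\,C(a)\,(1+j)^2\,2^{-j}\varepsilon_N^2.$$
If $\ell_N>1$, we use $j=0$ and $d_1\le d_{\ell_N}$ to get $r_N(a)\le C\,C(a)\,\delta_N^2$. Both bounds are $O(1/N)$. If $N\delta_N^2\to0$, then the first case occurs for all large $N$, with $j\to\infty$. This proves a).

Finally, strong concavity with parameter $\rho$ gives $|x_b-x_a|^2\le(2/\rho)R(a,b)$; see [11, Lemma 6]. So b) follows from a). □

For problem II put $\Gamma_N(a,\alpha)=\mathsf E_a\Gamma(a,\hat a(N),\alpha)$. Let $D>0$ be such that each coordinate of $\eta$ falls in some interval $[y,y+D)$ with probability at least $1/2$.

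**Theorem 5.** For every distribution $F_0$ there are equivariant estimates $\hat a(N)$, $N\ge2$, such that every program satisfying i') has the following properties. For every weight $w$ with constant $W$,
$$\int\!\!\int_0^1\Gamma_N(a,\alpha)\,d\alpha\,w(a)\,da\le C_s(1+DW)\Big(\frac{\log N}N\Big)^{3/4}. \tag{22}$$
For almost every pair $(a,\alpha)$,
$$\Gamma_N(a,\alpha)=o(N^{-3/4}\log^2N).$$
Moreover, with probability at least $1-2/N$, every $x\in X_{\hat a(N)}(\alpha)$ satisfies $P_a(x)\ge\alpha-C_s(\log N/N)^{1/2}$.

*Proof.* We use the first $n$ observations, where $n$ is the largest power of 2 not exceeding $N$. Let $P_n$ be their empirical distribution. Let $A$ range over all *boxes*, that is, products of possibly unbounded intervals. This class has Vapnik–Chervonenkis dimension $2s$. The relative deviation inequalities [4, Theorem 5.1] give
$$\mathsf P_a\Big\{\sup_A\big|\sqrt{P_n(A)}-\sqrt{F_a(A)}\big|>\epsilon\Big\}\le8(2n+1)^{2s}e^{-n\epsilon^2/4}.$$
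Take $\epsilon^2=Cs\log n/n$, with $C$ large enough that the right side is at most $1/n$. If $\epsilon>1/16$, the quantitative assertions are trivial for a suitable $C_s$, and we put $\hat a(N)=\xi^1$. Assume now that $\epsilon\le1/16$.

Consider the set of all $b$ with
$$\sup_A\big|\sqrt{P_n(A)}-\sqrt{F_b(A)}\big|\le\epsilon.$$
It is bounded. It is also closed, because this supremum is lower semicontinuous under weak convergence. Let $\hat a(N)$ be its lexicographically smallest point, or $\xi^1$ if the set is empty.

With probability at least $1-1/n$ the set contains $a$. On this event, which depends only on the variables $\xi^i-a$, the error $h=\hat a(N)-a$ satisfies
$$\big|\sqrt{F_0(A-h)}-\sqrt{F_0(A)}\big|\le2\epsilon\qquad\text{for all boxes }A. \tag{23}$$
Applying (23) to coordinate half-spaces, we get
$$\mathsf P\{y\le\eta_i<y+|h_i|\}\le4\epsilon\qquad\text{for all }i\text{ and }y. \tag{24}$$
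If $h_i\neq0$, covering an interval of length $D$ gives $1/2\le4\epsilon(D/|h_i|+1)$. Hence $|h_i|\le16D\epsilon$ for every $i$.

Changing one coordinate at a time, write
$$S(y)-S(y+h)=\sum_{i=1}^s\pm F_0(A_i),$$
where $A_i$ is a box whose $i$-th side is a half-open interval of length $|h_i|$. With the same signs,
$$S(y-h)-S(y)=\sum_{i=1}^s\pm F_0(A_i-h).$$
By (24), all these boxes have probability at most $4\epsilon$. Together with (23), this gives
$$\kappa_1(h)\le4s\epsilon,\qquad\kappa_2(h)\le s\cdot2\epsilon\cdot2\sqrt{4\epsilon}=8s\epsilon^{3/2}.$$
The bound on $\kappa_1$ proves the last assertion of the theorem. By Theorem 2 and equivariance, the left side of (22) is at most
$$8s\epsilon^{3/2}+64s^{3/2}DW\epsilon^2+1/n,$$
which proves (22).

Finally, take a normal weight. By (22), the series $\sum_jj^{-2}2^{3j/4}\Gamma_{2^j}(a,\alpha)$ has a finite integral. Its terms therefore tend to zero almost everywhere. Since $\Gamma_N=\Gamma_n$, the remaining assertion follows. □

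The rate in (22) resembles that of Bahadur's remainder [2] and has a similar origin: sets of probability about $N^{-1/2}$ are estimated with error about $N^{-3/4}$.

Neither exponent can be improved by any method, plug-in or not. In the next theorem, a *rule* is any measurable map $\hat x_N$ from the sample to $X$. It may depend on $F_0$ and on the program.

**Theorem 6.**

a) Let $\mathsf E|\eta|<\infty$, and let $F_0$ have finite information in a direction $u$. There is a program satisfying i) such that, for all rules,
$$\limsup_{N\to\infty}N\,\mathsf E_a[v(a)-G(\hat x_N,a)]>0\qquad\text{for almost every }a\text{ with }|u\cdot a|\le1.$$

b) For every $p\in(3/2,2)$ there are a distribution $F_0$ on $\mathbb R^2$ and a program satisfying i') such that, for all rules,
$$\limsup_{N\to\infty}N^{p/2}\,\mathsf E_a\Gamma(\hat x_N,a)>0\qquad\text{for almost every }a\in[-\tfrac14,\tfrac14]^2.$$
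For these $a$, the program is feasible at every level $\alpha\le1/20$.

*Proof.* a) Take $X=[-1,1]$ and $g(x,z)=x\,u\cdot(z-\mathsf E\eta)-x^2/2$. If $|u\cdot a|\le1$, the loss of $x$ is $(x-u\cdot a)^2/2$. Apply Lemma 4 with exponent 2.

b) Let $\eta_1,\eta_2$ be independent, let $\eta_2$ be standard exponential, and let
$$\mathsf P\{\eta_1\ge y\}=\tfrac12\exp(-y-|y|^p/p)\qquad\text{for }|y|\le\tfrac12.$$
Extend the density of $\eta_1$ continuously by exponential tails carrying the remaining masses. This density is positive and absolutely continuous. Near zero its derivative is $O(|y|^{p-2})$, which is square integrable because $p>3/2$. So $F_0$ has finite information in the direction $(1,0)$.

Take $X=[-\frac14,\frac14]$, $f(x)=(x,1-x)$ and $g_0=0$. For $a\in[-\frac14,\frac14]^2$,
$$P_a(x)=\tfrac12e^{a_1+a_2-1}\exp(-|x-a_1|^p/p)\ge\tfrac1{20}.$$
Hence $\Gamma(x,a)\ge c|x-a_1|^p$ with a constant $c>0$. Apply Lemma 4. □

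**Remarks.**

1. For $s=1$ and $\mathsf E|\eta|<\infty$, Theorems 4 and 6 together with [14] give a dichotomy. The loss can be made $o(1/N)$ almost everywhere, in every program satisfying i), if and only if the Fisher information of $F_0$ is infinite. The regular families are therefore the hardest ones.

2. The choice of the estimate matters. Let $\eta$ be uniform on $\{-1,0,1\}$, $X=[-2,2]$ and $g(x,z)=-|x-z|$. For $|a|<2$ the loss of $x$ is at least $|x-a|/3$. Substituting the sample mean thus gives a loss of order $N^{-1/2}$ at every such $a$.

3. The knowledge of $F_0$ matters. Consider the two densities $(1\pm\epsilon\cos z)/(2\pi)$ on $(-\pi,\pi)$ with $\epsilon=1/(2\sqrt N)$. Take $X=[-1,1]$ and $g(x,z)=x\cos z$. The two losses of any decision add up to $\epsilon|\cos a|$, and the Hellinger distance of the densities is at most $\epsilon$. So for a rule that does not know the sign, the two expected losses add up to at least $\epsilon|\cos a|/2$. In particular, the uniform bound (20) fails for methods based only on the empirical distribution.

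4. The bound in Theorem 4 a) cannot be uniform in $a$. For a standard normal $F_0$, $X=\{-1,1\}$ and $g(x,z)=xz$, every rule loses at least a constant times $N^{-1/2}$ at one of the points $a=\pm N^{-1/2}$.

## 5. APPLICATION TO SEQUENCES OF STOCHASTIC OPTIMIZATION PROBLEMS

Let $\zeta^j=\xi^1+\dots+\xi^j$ be a random walk whose increments have the distribution $F_a$. At stage $j\ge2$ a decision $x^j\in X^j$ is chosen knowing $\zeta^1,\dots,\zeta^{j-1}$, and it earns $g^j(x^j,\zeta^j-\zeta^{j-1})$. This is the case of the dynamic model in [11] in which each stage depends on the walk only through the next increment. An example is an order measured from the current level of demand, with a cost that depends on the mismatch with the next level.

A planner who knows $a$ solves each stage separately. Let $\mathcal L_M(a)$ be the expected total loss against this planner over the stages $2,\dots,M$, when stage $j$ is solved with $\hat a(j-1)$. We use the estimates of Theorem 4 built on the centred sample mean.

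**Theorem 7.** Let $0<\sigma^2<\infty$, and let all stage programs satisfy i) with a common $L$. For $M\ge2$ and every weight $w$ with constant $W$,
$$\int\mathcal L_M(a)\,w(a)\,da\le CL\big(\sigma\sqrt{s\log(2s)}+W\sigma^2\big)\log M.$$
For almost every $a$, we have $\mathcal L_M(a)=o(\log M\,(\log\log M)^2)$. If the same program is repeated at every stage, then $\mathcal L_M(a)=O(\log M)$ for almost every $a$.

*Proof.* The increment $\xi^j$ is independent of $\hat a(j-1)$. So the expected loss at stage $j$ equals $r_{j-1}(a)$ for the $j$-th program. Summing (20) gives the first assertion, and summing the bound of Theorem 4 a) gives the last one.

For the second assertion, take a normal weight and put $M_k=2^{2^k}$. The series $\sum_kk^{-2}2^{-k}\mathcal L_{M_k}(a)$ has a finite integral, so its terms tend to zero almost everywhere. It remains to note that $\mathcal L_M(a)$ is nondecreasing in $M$. □

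**Remark.** Some restriction on the dependence on the state is necessary. Let $F_0$ and $w$ be standard normal, and let stage $n+1$ pay $x(\xi^{n+1}-\zeta^n/n)$ with $x\in\{-1,1\}$. The informed planner earns $\sqrt{2/(\pi n)}$ at this stage. On average over $w$, any rule earns at most
$$\mathsf E\big|\mathsf E[a-\zeta^n/n\mid\zeta^n]\big|=\frac{\mathsf E|\zeta^n/n|}{n+1}=O(1/n).$$
The averaged total loss is then at least of order $\sqrt M$.

## 6. CONCLUSION

In any location family with a finite first moment, one sequence of estimates gives a loss $O(1/N)$, at almost every parameter, in each program satisfying i). For chance constraints with a random right-hand side and a deterministic objective, the best exponent valid for all distributions is $3/4$, when the error is measured by the gap to the efficient frontier. In both cases the program to be solved is the original one with a shifted distribution, so any convexity or other structure is preserved.

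Several questions remain open. We make no claim that the estimates can be computed efficiently. We have not determined the exact logarithmic factor in Theorem 5. Theorem 2 does not cover an objective that itself depends on the random element.
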